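# Evolution with Mendelian Recombination under Weak Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) showed that recombination can speed up evolution exponentially, by simulating parallel correlational statistical query (CSQ) algorithms. His model uses a Turing machine to combine the parents, and a selection rule under which one step may stand for many biological generations. We show that neither is needed. The exponential speed-up holds in actual generations of the Wright-Fisher process, with blind mutation, Mendelian inheritance and selection of any inverse polynomial strength $s$. We also determine exactly which concept classes evolve in polylogarithmically many generations in large populations. With mate choice, they are the classes learnable in polylogarithmically many parallel CSQ steps. With random mating, they are the classes learnable in a constant number of steps, and every other class needs $\Omega(1/s)$ generations. In particular, halfspaces on the sphere evolve in $O(\log(n/(\epsilon s)))$ generations under random mating, whereas every asexual mechanism needs $\Omega(n/s)$.**

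***Keywords*—evolvability; computational learning theory; weak selection**

## I. Introduction

A theory of evolution should explain how complex functions can arise in the time available. Valiant [1] made this a question of computational learning theory. An organism expresses a hypothesis, its fitness depends on agreement with an ideal function, and one asks which classes of ideal functions a population can reach. Feldman [2] showed that these are the classes learnable from correlational statistical queries. Kanade [3] then asked what sex contributes. He showed that a recombining population can simulate a *parallel* CSQ algorithm, so that conjunctions and halfspaces evolve in $O(\log^2(n/\epsilon))$ generations under suitable distributions.

Two features separate that result from the process studied in genetics. The first is the recombinator, which reads both parents and may perform any efficient computation. Mendelian inheritance only copies each gene from one parent or the other.

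The second is the unit of time. In the models of [1], [3], a single step eliminates a variant whose performance is lower by an inverse polynomial amount. When reproduction is proportional to fitness, this takes polynomially many generations. Kanade accordingly interprets one step as the time needed for a variant to become established. Measured in actual generations, his bound is therefore polynomial. Worden [4] has argued that sex cannot shorten the time a new phenotype needs to spread.

We study the haploid Wright-Fisher process with point mutation and free recombination. An individual expressing hypothesis $h$ has fitness $1+s\cdot\mathrm{Perf}(h)$, and there is no other selection. Mating is either random or takes place within groups determined by the genome. We call the latter *mate choice*; it does not change anyone's expected number of offspring. As in [3], the designer chooses the representation and the starting population. We require success for all sufficiently large population sizes, above a polynomial threshold. Our main result is the following.

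**Theorem 1.** *Fix $c>0$, let $s=\min\{1/5,(\epsilon/n)^c\}$, and allow polynomial resources.*

1) *With mate choice, $C$ is evolvable in $\mathrm{polylog}(n/\epsilon)$ generations if and only if it is parallel CSQ learnable in $\mathrm{polylog}(n/\epsilon)$ steps. An algorithm with $T$ steps gives $O(T\log(n/\epsilon))$ generations.*
2) *With random mating, $C$ is evolvable in $O(\log(n/\epsilon))$ generations if it is parallel CSQ learnable in $O(1)$ steps. Conversely, if $C$ is evolvable in at most $1/(8s)$ generations for all large $n/\epsilon$, then it is parallel CSQ learnable in $O(1)$ steps.*
3) *Without recombination, $\Omega((\log M)/s)$ generations are necessary whenever $C$ contains $M\ge2$ functions that pairwise disagree with probability greater than $\epsilon$. This holds for every mutator and every population size.*

Our results have the following consequences.

1) Under any fixed distribution, conjunctions and large-margin halfspaces evolve in $O(\log(n/\epsilon))$ generations of random mating. So do homogeneous halfspaces under radially symmetric distributions, for which asexual evolution needs $\Omega(n/s)$ generations.
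2) There is a class for which mate choice is exponentially faster than random mating.
3) Under random mating, initialization is necessary. A population that starts with independent loci learns essentially nothing in $o(1/s)$ generations.

The speed-up has a simple source. Take two equally common founder types, one with allele $+1$ at all $L$ loci and the other with $-1$. Let them express $\phi$ and $-\phi$. One generation of selection moves the mean allele to $s\,\mathrm{Perf}(\phi)$. Now let the population mate at random without selection. After $u$ generations, each individual is a mosaic of $2^u$ ancestors, so the mean allele *of its own genome* is typically
$$s\,\mathrm{Perf}(\phi)\pm O(2^{-u/2}+L^{-1/2}).$$
Each genome has become a sample of the population. If $L$ is large, then after logarithmically many generations almost every individual can develop according to the value of $\mathrm{Perf}(\phi)$. The new phenotype takes over although allele frequencies have hardly moved.

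**Related Work:** The closest work is Kanade's [3]; see [5] for a survey and [6] for a variant with horizontal gene transfer. Kanade asked for more natural algorithms using recombination, and for lower bounds separating sexual from asexual evolution.

Nagylaki [7] showed that under weak selection a population quickly approaches linkage equilibrium, in which the loci are independent. Chastain et al. [8] and Livnat et al. [9] analyze the slow dynamics that follow. Our random mating construction works during the preceding transient. Our lower bound controls the later dynamics in total variation, for arbitrary fitness interactions and even when $L$ is much larger than $1/s$. Rabani, Rabinovich and Sinclair [10] proved logarithmic mixing for recombination without selection. Arora, Rabani and Vazirani [11] studied the computational power of general mating operators.

Kimura [12] and Worden [13] proposed limits on the rate at which selection supplies information. Part 3 of Theorem 1 is an elementary bound of this kind. MacKay [14] found a gain of order $\sqrt L$ from sex under strong selection on an additive trait. The idea that small changes at many loci can switch a threshold phenotype goes back at least to Stern [15], and is central to [9].

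**Our Contributions:** We show that Mendelian inheritance can both measure a weak selective advantage and communicate it throughout the population in logarithmic time. Under random mating, each adaptive measurement uses up a polynomial factor of the initial correlation between loci. We prove that weak selection cannot usefully replenish this correlation within $1/(8s)$ generations, and that mate choice can preserve it until needed. The map from genome to hypothesis remains an engineered, efficiently computable function. We do not claim that the particular maps used here occur in nature.

Sections II and III define the models. Section IV reduces parallel learning to evolution, and Section V proves the converses. Section VI gives applications, and Section VII discusses open questions.

## II. Evolution Model

Let $D$ be a distribution over an instance space $X$ with size parameter $n$, and let $C$ be a class of functions $f:X\to\{-1,1\}$. A hypothesis is a function $h:X\to[-1,1]$, viewed as a randomized boolean function. Its performance on target $f$ is
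$$\mathrm{Perf}(h)=\mathbb E_{x\sim D}[f(x)h(x)].$$
Throughout, $0<s\le1/5$ and $0<\epsilon\le1/4$. We write
$$\kappa=\frac{1+s}{1-s}\le\min\{3/2,\ e^{5s/2}\}.$$

### A. Genomes

**Definition 1** (Genetic System)**.** *A genetic system consists of:*

- *a number of loci $L$ and a mutation rate $\mu$;*
- *a development map assigning a hypothesis $h_g$ to each genome $g\in\{-1,1\}^L$;*
- *a mating rule assigning a group to each genome;*
- *a founder distribution $P_0$ on genomes, which may depend on a random seed.*

*These may depend on $n,\epsilon,s$, but not on the target. They are computable, or samplable, in time polynomial in $n,1/\epsilon,1/s,L$. The system has* random mating *if there is only one group.*

### B. Selection

The fitness of a genome is $w(g)=1+s\,\mathrm{Perf}(h_g)$. Generation $0$ consists of $N$ independent draws from $P_0$, using a common seed.

**Definition 2** (Evolutionary Step)**.** *Each of the $N$ members of the next generation is produced independently as follows.*

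1) *Choose a first parent with probability proportional to fitness.*
2) *Choose a second parent from the group of the first, with replacement and with probability proportional to fitness.*
3) *Independently at each locus, copy the allele of a uniformly chosen parent and flip it with probability $\mu$.*

Summing over groups shows that the second parent has the same marginal distribution as the first. Thus the mating rule introduces no selection of its own.

**Definition 3.** *A class $C$ is* evolvable in $G$ generations *if there are a genetic system and a number $N_0$ such that, for every $f\in C$ and every $N\ge N_0$, a uniformly chosen member of generation $G$ has performance at least $1-\epsilon$ with probability at least $1-\epsilon$. The resources are* polynomial *if $L,N_0,G$ are polynomial in $n,1/\epsilon,1/s$.*

In *asexual* evolution, each child has one parent, chosen in proportion to fitness. Here we allow arbitrary representations and an arbitrary randomized mutator that does not depend on the target.

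## III. Statistical Query Learning Models

A CSQ oracle with tolerance $\tau\le1$ receives an efficiently evaluatable $\phi:X\to[-1,1]$ and returns a number within $\tau$ of $\mathrm{Perf}(\phi)$. We use the parallel model of [3], with randomization.

**Definition 4** (Parallel CSQ Learning)**.** *A $(\tau,T)$-parallel CSQ algorithm with $p$ processors makes $p$ queries in each of $T$ steps. Queries may depend on its coins and on answers from earlier steps. It learns $C$ if, for every target and every valid oracle, it outputs a hypothesis of performance at least $1-\epsilon$ with probability at least $1-\epsilon/4$. The class is* parallel CSQ learnable *in $T$ steps if $p$, $1/\tau$ and the running time are polynomial in $n,1/\epsilon$.*

A constant success probability is enough. One runs $O(\log(1/\epsilon))$ copies in parallel and compares their outputs in one further step, losing at most $\epsilon/2$ in performance.

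As in [2], [3], algorithms for a fixed $D$ may need advice about $D$. In our applications this is an unlabeled sample, which we regard as part of the coins or seed.

## IV. Reduction to Evolution

**Theorem 2.** *Suppose that an efficient $(\tau,T)$-parallel CSQ algorithm $\mathcal A$ learns $C$ with $p$ processors and $m$ random bits. Let $\Lambda=pT/(\tau\epsilon s)$. Then $C$ is evolvable in $O(T\log\Lambda)$ generations*

*(a) with mate choice, where $L,N_0\le\mathrm{poly}(\Lambda,m)$;*

*(b) with random mating, where $L,N_0\le\Lambda^{O(T)}\mathrm{poly}(m)$.*

One construction proves both parts. Its outline is as follows.

1) Each query is assigned a rare *line* of founders, marked by its own block of loci. An individual reads from this block how much of its ancestry comes from that line. It reads the time from the mutations accumulated in another block.
2) At a scheduled generation, individuals descended from the line express its query. Selection changes the line's share of the ancestry by a small amount that records the answer.
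3) After logarithmically many neutral generations, almost every individual has nearly the population's share of this ancestry. It can therefore read the answer and compute the next queries.

In case (a), a line mates only within itself until it is needed. In case (b), all lines mix from the start, so those needed later must be rarer.

**Parameters.** There are $K=pT$ lines $k=(i,j)$, one for query $j$ of step $i$. Let $c_0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ in the claims below do not depend on $c_0$. Put
$$\sigma=s/T,\qquad \gamma=\tau/\lceil12K/\epsilon\rceil,\qquad \zeta=\sigma\gamma.$$
Let $\alpha$ be the largest power of two not exceeding $c_0\gamma/(TK)$, and put
$$\ell=\lceil\log_2(\alpha^{-4}\zeta^{-2})\rceil,\qquad \xi=2^{-\ell},\qquad G=(T+1)\ell.$$

Line $k=(i,j)$ has *query time* $t_k=i\ell$. Its *release time* is $r_k=(i-1)\ell$ in case (a), and $r_k=0$ in case (b). Its founding frequency is
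$$\alpha_k=\alpha\,2^{r_k-t_k}\le\alpha\xi.$$
Finally, put
$$\eta=c_0\zeta\alpha\xi\,(\min_k\alpha_k)^2/G,\qquad \mu=1/(4G),\qquad\lambda=1-2\mu.$$

**The reference run.** Different individuals must agree on the answers. We arrange this by shared randomized rounding, a standard device (cf. [16]). The seed contains the coins of $\mathcal A$ and independent offsets $\theta_1,\dots,\theta_T$, uniform in $\{0,\gamma,\dots,\tau-\gamma\}$.

In the *reference run*, each query of step $i$ is answered by rounding its exact performance to the nearest point of $\theta_i+\tau\mathbb Z$. These are valid answers. Let $v_k$ be the exact performance of query $k$ in this run.

If $k$ belongs to step $i$, then $v_k$ is independent of $\theta_i$. At most three offsets put a rounding boundary within $\gamma$ of $v_k$. The probability that this happens for some $k$ is at most $3K\gamma/\tau\le\epsilon/4$. Hence, except with probability $\epsilon/2$, the reference run succeeds and every number within $\gamma$ of $v_k$ rounds to the reference answer. Fix such a seed.

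**Founders.** The genome consists of blocks of $B$ loci: one for the clock, one for each line, and one for each seed bit. A founder belongs to line $k$ with probability $\alpha_k$, and otherwise to no line. Each of its blocks is constant. The clock block is $+1$, a seed block holds its bit, and block $k$ is $+1$ exactly when the founder belongs to line $k$.

For the analysis, attach to each individual and block $b$ a number $a_b$. For a founder it is $1$ or $0$, according as the block is $+1$ or $-1$. For a child it is the mean of the parents' values. Thus $a_k$ is the fraction of ancestry from line $k$.

Let $z_b$ be the mean allele in block $b$. An individual *reads* the time as the $t\in\{0,\dots,G\}$ for which $\lambda^t$ is nearest to $z_{\rm clock}$. It then reads
$$\hat a_b=(1+\lambda^{-t}z_b)/2,$$
and recovers the seed by rounding.

**Mating rule.** An individual joins group $k$ if $k$ is the first line with $t<r_k$ and $\hat a_k>1/2$. If there is no such line, it joins group $0$. In case (b) this is random mating.

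**Development.** An individual computes the answer to an earlier query $l$ by applying the reference rounding to
$$(\hat a_l/\alpha_l-1)/\sigma.$$
At time $t_k$ it *carries* line $k$ if $\hat a_k>\alpha_k/(2\alpha)$. Its hypothesis is defined as follows.

- If $t=i\ell$ with $1\le i\le T$, and it carries exactly one line $(i,j)$ of step $i$, it runs $\mathcal A$ on its computed answers to obtain query $\phi$ of processor $j$. It expresses $\phi/T$.
- If $t=G$, it expresses the output of $\mathcal A$ on its computed answers.
- In all other cases it expresses $0$.

If $\mathcal A$ fails or exceeds its time bound on the computed answers, the individual also expresses $0$.

Given the parents' block means $z_b,z'_b$, the child's block mean has expectation $\lambda(z_b+z'_b)/2$. Call a birth *faulty* if some block mean differs from this expectation by more than $\eta/G$. An individual is *sound* if neither it nor any ancestor had a faulty birth.

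**Claim 1.** *A sound member of generation $t\le G$ reads $t$ and the seed correctly, and has $|\hat a_b-a_b|\le\eta$ for all $b$. If $t\le r_k$, then $a_k\in\{0,1\}$. If $t=t_k$, it carries $k$ exactly when $a_k>0$, and in that case $a_k\ge\alpha_k/\alpha$.*

*Proof:* Induction gives $|z_b-\lambda^t(2a_b-1)|\le t\eta/G\le\eta$. We have $\lambda^G\ge1/2$, so consecutive clock values differ by at least $1/(4G)>2\eta$. This proves the assertions about reading.

Founders have $a_k\in\{0,1\}$. Inductively, before time $r_k$ the sound members of group $k$ are exactly the sound individuals with $a_k=1$. Both parents of a sound child are sound and share a group, so they have the same $a_k$. Thus $a_k\in\{0,1\}$ through time $r_k$. At time $t_k$ it is therefore a multiple of $2^{r_k-t_k}=\alpha_k/\alpha$, which exceeds $2\eta$. ∎

Write $\langle F\rangle_t$ for the average of $F$ over generation $t$. For lines $k,l$, define
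$$A_k(t)=\langle a_k\rangle_t,\qquad M_{kl}(t)=\langle a_ka_l\rangle_t,\qquad V_k=M_{kk}-A_k^2.$$

**Claim 2.** *There are $B,N_0\le\mathrm{poly}(1/\eta,m)$ such that, for every $N\ge N_0$, the following holds with probability at least $1-\epsilon/4$. In every generation $t\le G$, at most an $\eta$ fraction is unsound, and every $A_k(t)$ and $M_{kl}(t)$ is within $\eta$ of its expectation given the earlier generations.*

*Proof:* Let $H$ be the number of blocks. By Hoeffding's inequality, a birth is faulty with probability at most $\delta=2H\exp(-B\eta^2/(2G^2))$.

Let $b_t$ be the unsound fraction. Each parent is unsound with conditional probability at most $\kappa b_t$. Hence $\mathbb Eb_{t+1}\le3\mathbb Eb_t+\delta$, and $\mathbb Eb_t\le3^t\delta$. By Markov's inequality, some $b_t$ exceeds $\eta$ with probability at most $3^{G+1}\delta/\eta$. This is at most $\epsilon/8$ for a suitable
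$$B=O\big((G/\eta)^2(G+\log(H/(\eta\epsilon)))\big).$$

Each $A_k(t)$ and $M_{kl}(t)$ is an average of $N$ conditionally independent variables in $[0,1]$. Hoeffding's inequality and a union bound give the other assertion, with failure probability $\epsilon/8$, for $N_0=O(\eta^{-2}\log(KG/\epsilon))$. ∎

We assume this event from now on. The remaining analysis is deterministic.

Let $w^\circ$ equal $w$ on sound individuals and $1$ on the others. Write $E_t[F]=\langle w^\circ F\rangle_t/\langle w^\circ\rangle_t$. For $F$ with values in $[0,1]$, this differs from the true fitness-weighted average by at most $s\eta/(1-s)\le\eta$. Consequently,
$$|A_k(t+1)-E_t[a_k]|\le2\eta.\tag{1}$$

Outside the $T$ query times, $w^\circ=1$ for $t<G$. At a query time,
$$\frac{w^\circ}{\langle w^\circ\rangle_t}\le\frac{1+\sigma}{1-\sigma}\le\frac32.\tag{2}$$
The product of the factors $(1+\sigma)/(1-\sigma)$ over all query times is at most $e^{5s/2}<2$.

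**Claim 3.** *For all $t\le G$, we have $A_k(t)\le3\alpha_k$, and $M_{kl}(t)=O(\alpha_k\alpha_l)$ for $k\ne l$. For $r_k\le t\le G$,*
$$V_k(t)=O\big(\alpha_k^2(2^{t_k-t}/\alpha+\xi)\big).$$

*Proof:* Equations (1) and (2) give $A_k(t)\le2(\alpha_k+(2G+1)\eta)\le3\alpha_k$.

Suppose that $k,l$, possibly equal, have both been released. If $a,a'$ are the ancestry vectors of a random pair of parents, the child's product of ancestries has expectation
$$\tfrac12\mathbb E[a_ka_l]+\tfrac12\mathbb E[a_ka'_l].$$
A sound individual outside group $0$ belongs entirely to an unreleased line, so it has $a_k=0$. Those groups therefore contribute $O(\eta)$ to the second expectation. Their share of the total fitness is at most $\kappa(\sum_jA_j+\eta)=O(K\alpha\xi)$. Conditional on group $0$, the parents are independent. It follows that
$$M_{kl}(t+1)\le\tfrac12E_t[a_ka_l]+\tfrac12\big(1+O(K\alpha\xi)\big)E_t[a_k]E_t[a_l]+O(\eta).\tag{3}$$

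Let $k\ne l$. Through time $\max(r_k,r_l)$, sound individuals have $a_ka_l=0$, by Claim 1 and $a_k+a_l\le1$. Thus $M_{kl}\le\eta$ until then. Afterwards, (2) and (3) give
$$M_{kl}(t+1)\le\tfrac34M_{kl}(t)+O(\alpha_k\alpha_l),$$
which proves the bound on $M_{kl}$.

For $k=l$, subtract $A_k(t+1)^2$ from (3) and use (1):
$$V_k(t+1)\le\tfrac12\big(E_t[a_k^2]-E_t[a_k]^2\big)+O(K\alpha\xi\alpha_k^2).$$
The variance in parentheses is at most $E_t[(a_k-A_k(t))^2]$. This equals $V_k(t)$ outside query times, and exceeds it by at most the factor in (2) at query times. Since $V_k(r_k)\le3\alpha_k$, iteration gives
$$V_k(t)\le6\alpha_k2^{r_k-t}+O(K\alpha\xi\alpha_k^2).$$
Now use $2^{r_k}=2^{t_k}\alpha_k/\alpha$ and $K\alpha\le1$. ∎

At a time $t=i\ell$, call an individual *typical* if $|a_l-A_l(t)|\le\zeta\alpha_l/2$ for every line $l$ of an earlier step. For such lines, Claim 3 gives $V_l(t)=O(\alpha_l^2\xi/\alpha)$. By Chebyshev's inequality, the atypical fraction is
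$$O\big(K\xi/(\alpha\zeta^2)\big)=O(K\alpha^3).\tag{4}$$

**Claim 4.** *For every line $k$ and every $t\le G$,*
$$\big|A_k(t)-\alpha_k(1+\sigma v_k\mathbf 1[t>t_k])\big|\le\zeta\alpha_k/4.\tag{5}$$
*At each time $i\ell$, every sound typical individual computes the reference answers to all earlier steps.*

*Proof:* First, (5) at time $i\ell$ implies the second assertion at that time. For a sound typical individual and an earlier line $l$,
$$|\hat a_l-\alpha_l(1+\sigma v_l)|\le\eta+\zeta\alpha_l/2+\zeta\alpha_l/4\le\zeta\alpha_l.$$
Its estimate of $v_l$ is therefore within $\gamma$, and rounds correctly.

We prove (5) by induction on time. Initially the error is at most $\eta$. Outside query times, $A_k$ changes by at most $2\eta$.

Consider the query time of step $i$, and write $w^\circ=1+\sigma u$. Then $|u|\le1$, and $u$ vanishes except on sound carriers of lines of step $i$. By Claim 1, the indicator of being a sound carrier of $l$ is at most $(\alpha/\alpha_l)a_l$. Claim 3 gives
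$$|\langle u\rangle|=O(K\alpha)$$
and, for every $k$,
$$\big\langle a_k\mathbf 1[\text{sound carrier of some }l\ne k]\big\rangle
\le\sum_{l\ne k}\frac{\alpha}{\alpha_l}M_{kl}=O(K\alpha\alpha_k).\tag{6}$$
If $k$ is not in step $i$, it follows that $|\langle ua_k\rangle|=O(K\alpha\alpha_k)$.

Suppose $k$ is in step $i$. By induction, an individual with $a_k>0$ has $u=v_k$ unless it is unsound, carries another line, or is atypical. The first two exceptions contribute $O(K\alpha\alpha_k)$ to $A_k$, by Claim 2 and (6). For the third, Claim 3 gives $M_{kk}(t_k)=O(\alpha_k^2/\alpha)$. Cauchy-Schwarz and (4) then give
$$\langle a_k\mathbf 1[\text{atypical}]\rangle
=O\Big(\sqrt{(\alpha_k^2/\alpha)K\alpha^3}\Big)=O(K\alpha\alpha_k).$$
Thus $\langle ua_k\rangle=v_kA_k+O(K\alpha\alpha_k)$.

In both cases,
$$E_t[a_k]=\frac{A_k+\sigma\langle ua_k\rangle}{1+\sigma\langle u\rangle}
=A_k(1+\sigma v_k\mathbf 1[t=t_k])+O(\sigma K\alpha\alpha_k).$$
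Earlier errors are multiplied only once, by $1+\sigma v_k\le2$. The accumulated error is therefore $O(T\sigma K\alpha\alpha_k+G\eta)=O(c_0\zeta\alpha_k)$. This proves (5) when $c_0$ is small enough. ∎

*Proof (of Theorem 2):* At time $G$, every sound typical individual expresses the output of the reference run. The remaining fraction is at most $\eta+O(K\alpha^3)\le\epsilon/4$. Adding the failure probabilities for the seed and for Claim 2 gives at most $\epsilon$.

The quantities $1/\alpha$, $1/\zeta$ and $1/\xi$ are polynomial in $\Lambda$, so $G=O(T\log\Lambda)$. Finally, $\min_k\alpha_k$ equals $\alpha\xi$ in case (a) and $\alpha\xi^T$ in case (b). Claim 2 gives the resource bounds. ∎

## V. Reduction from Evolution

We begin with the direct simulation, as in [1], [3].

**Proposition 1.** *If $1/s$ is polynomial in $n,1/\epsilon$, evolution with polynomial resources in $G$ generations can be simulated by an efficient parallel CSQ algorithm in $G$ steps, up to any constant error in total variation.*

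*Proof:* Simulate $N_0$ individuals, querying all their performances in each generation. Tolerance $\tau$ changes the probability of each parental pair by a factor $1\pm O(\tau)$. The total error is $O(N_0G\tau)$. ∎

### A. Random Mating

Under random mating, far fewer steps suffice.

**Theorem 3.** *Suppose $C$ is evolvable under random mating with $L$ loci in $G\le1/(8s)$ generations. Then a parallel CSQ algorithm achieves performance $1-2\epsilon$, with probability at least $1-\epsilon/4$, in*
$$O\left(1+\frac{\log L}{\log(1/s)}\right)$$
*steps. Its number of queries, inverse tolerance and running time are polynomial in $n,L,1/\epsilon,1/s$.*

The proof has two parts. Selection after the first $O(\log L)$ generations has little effect on the final individual. Within those first generations, selection events are so rare that their chains of dependence are short.

Fix the seed and target. For a distribution $P$ on genomes, let $\mathsf SP=wP/\mathbb E_Pw$. Let $\mathsf RP$ be the law of a child of two independent draws from $P$, including mutation. Define
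$$P_{t+1}=\mathsf R\mathsf SP_t.$$
The genome space is finite and these maps are continuous. By the law of large numbers, the empirical distribution of generation $t$ converges in probability to $P_t$ as $N\to\infty$. Hence a draw from $P_G$ succeeds with probability at least $1-\epsilon$, averaged over the seed.

Our main tool is a variance inequality for disjoint sets of loci. It is a block version of the property called spectral independence in [17].

**Claim 5.** *Let $B_1,\dots,B_q$ be disjoint sets of loci with union $U$, and let $F_b$ be a real function of the alleles in $B_b$. Then*
$$\mathrm{Var}_{P_t}\Big(\sum_bF_b\Big)\le\kappa^t\sum_b\big(1+2^{-t}|B_b|\,|U\setminus B_b|\big)\mathrm{Var}_{P_t}(F_b).$$
*If $P_0$ is a product distribution, the term containing $2^{-t}$ can be omitted.*

*Proof:* Say that a family of random variables $(Z_b)$ *admits weights* $(c_b)$ if
$$\mathrm{Var}\Big(\sum_bF_b(Z_b)\Big)\le\sum_bc_b\mathrm{Var}(F_b(Z_b))$$
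for all functions $F_b$. Suppose two independent families $Z,Z'$ admit weights $c_b,c'_b$. For functions $F_b(Z_b,Z'_b)$, the law of total variance gives
$$\mathrm{Var}\Big(\sum_bF_b\Big)\le\sum_bc_b\,\mathbb E\,\mathrm{Var}(F_b\mid Z')+\sum_bc'_b\,\mathrm{Var}(\mathbb E[F_b\mid Z']).$$
So the family of pairs admits weights $\max(c_b,c'_b)$.

We now use induction on $t$, simultaneously for all collections of sets. At $t=0$, Cauchy-Schwarz gives weights equal to the number of nonempty sets. For nonempty $B_b$, this number is at most $1+|B_b||U\setminus B_b|$.

Selection multiplies admissible weights by at most $\kappa$. Indeed, with $\bar w=\mathbb E_Pw$, the formula $\mathrm{Var}(F)=\min_c\mathbb E(F-c)^2$ gives
$$\frac{1-s}{\bar w}\mathrm{Var}_P(F)\le\mathrm{Var}_{\mathsf SP}(F)\le\frac{1+s}{\bar w}\mathrm{Var}_P(F).$$

For reproduction, condition on the set $S$ of loci copied from the first parent, and write $O_b=U\setminus B_b$. Apply the inductive bound to the sets $B_b\cap S$ in the first parent and $B_b\setminus S$ in the second. The parents are independent. The mutations form a third independent family, with weights $1$. Conditional on $S$, the child's blocks therefore admit weights
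$$c_b(S)=\kappa^{t+1}\Big(1+2^{-t}\big(|B_b\cap S||O_b\cap S|+|B_b\setminus S||O_b\setminus S|\big)\Big).$$

The conditional variance $\mathrm{Var}(F_b\mid S)$ depends only on $S\cap B_b$. Averaging over the other loci gives
$$\mathbb E[c_b(S)\mid S\cap B_b]=\kappa^{t+1}\big(1+2^{-t-1}|B_b||O_b|\big)=:\bar c_b.$$
The conditional means $\mathbb E[F_b\mid S]$ are independent, since they depend on disjoint parts of $S$. Thus
$$\mathrm{Var}\Big(\sum_bF_b\Big)\le\sum_b\bar c_b\,\mathbb E\,\mathrm{Var}(F_b\mid S)+\sum_b\mathrm{Var}(\mathbb E[F_b\mid S])\le\sum_b\bar c_b\mathrm{Var}(F_b).$$
This completes the induction. For product $P_0$, start the same induction with weights $1$. ∎

**Claim 6.** *Let $G\le1/(8s)$ and $t_0=\min\{G,\lceil2\log_2L\rceil\}$. Then*
$$d_{\rm TV}(P_G,\mathsf R^{G-t_0}P_{t_0})\le2sG.$$
*If $P_0$ is a product distribution, this also holds with $t_0=0$.*

*Proof:* Put $Q_t=\mathsf R^{G-t}P_t$. Then $Q_G=P_G$ and $Q_{t+1}=\mathsf R^{G-t}\mathsf SP_t$. It suffices to show that $d_{\rm TV}(Q_{t+1},Q_t)\le2s$ for $t_0\le t<G$.

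A draw from $\mathsf R^uP$ is obtained by assigning each locus to one of $2^u$ ancestors, drawing the ancestors independently from $P$, and applying independent mutations. The assignment and mutations do not depend on $P$. We may therefore fix the resulting partition $B_1,\dots,B_q$ and compare the products of the block marginals of $P_t$ and $\mathsf SP_t$.

Under $P_t$, let $\omega=w/\mathbb Ew-1$ and $F_b=\mathbb E[\omega\mid g_{B_b}]$. These have mean zero, and $\|\omega\|_2\le s/(1-s)$. The $\chi^2$-divergence between the two marginals on $B_b$ is $\mathbb EF_b^2$. Put $\Delta=\sum_b\mathbb EF_b^2$. By Claim 5 and the choice of $t_0$,
$$\Delta=\mathbb E\Big[\omega\sum_bF_b\Big]\le\|\omega\|_2\sqrt{2\kappa^t\Delta}.$$
Hence $\Delta\le2\kappa^ts^2/(1-s)^2$.

Relative entropy is additive over products and is bounded by $\chi^2$-divergence. Pinsker's inequality therefore bounds the total variation distance by
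$$\sqrt{\Delta/2}\le\tfrac54\,e^{5/32}s<2s.\qquad∎$$

**Remark 1:** The distribution $\mathsf R^GP_0$ does not depend on the target. Thus, from a clonal population or any other product distribution, a random individual is within $2sG$ of a target-independent law. This proves the necessity of initialization stated in the introduction.

*Proof (of Theorem 3):* By Claim 6, a draw from $\mathsf R^{G-t_0}P_{t_0}$ has performance at least $1-\epsilon$ with probability at least $1/2$. Such a draw requires at most $L$ independent samples from $P_{t_0}$, because at most $L$ ancestors contribute a locus. We generate these samples by a version of the ancestral selection graph of Krone and Neuhauser [18].

To sample from $P_t$ for $t>0$, obtain two parents from $\mathsf SP_{t-1}$, recombine and mutate. To obtain one parent, let $q=2s/(1+s)$ and proceed as follows.

1) Draw $J\ge0$ with $\Pr[J=j]=q^j(1-q)$.
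2) Make $J+1$ recursive calls for samples from $P_{t-1}$. Call the first $J$ of them *contested*.
3) Accept each contested sample $g$ independently with probability $(1+\mathrm{Perf}(h_g))/2$. Return the first accepted sample, or the last sample if none is accepted.

This is rejection sampling with acceptance probability
$$1-q+q\,\frac{1+\mathrm{Perf}(h_g)}2=\frac{w(g)}{1+s},$$
so it has the required law.

The forest of calls can be drawn before any query is made. Put $\nu=\mathbb EJ=2s/(1-s)\le1/2$. An internal call has two uncontested children and, in expectation, $2\nu$ contested children. The expected size of the forest is at most $L\sum_{d\le t_0}3^d=O(L^5)$. Except with probability $1/16$, its size is therefore at most some $Z=O(L^5)$.

Only contested calls require a query. That query can be made once the contested calls below it have been resolved. The number of parallel steps is thus the largest number of contested calls on a path from a root to a leaf.

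Give a path with $j$ contested calls weight $\nu^{-j}$. The expected total weight is
$$L(2+2\nu\cdot\nu^{-1})^{t_0}\le4L^5.$$
The probability of a path with at least $R$ contested calls is therefore at most $4L^5\nu^R$. This is at most $1/16$ for some $R=O(1+\log L/\log(1/s))$. Abort if the size exceeds $Z$ or the number of steps exceeds $R$.

Implement each acceptance decision by comparing its estimated probability with a uniform random number. With tolerance $1/(8Z)$, all decisions agree with those of the exact sampler except with probability $1/16$. The algorithm succeeds with probability at least $1/2-3/16$. The amplification in Section III completes the proof. ∎

### B. Asexual Evolution

**Proposition 2.** *Suppose $C$ contains $M\ge2$ functions that pairwise disagree with probability greater than $\epsilon$. Asexual evolution of $C$ requires at least $(2/(5s))\ln(3M/4)$ generations, for every population size.*

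*Proof:* An individual is chosen as a parent with probability at most $\kappa/N$. By induction, the law of a random member of generation $G$ is at most $\kappa^G$ times its law without selection. The latter is independent of the target.

For two of the given functions $f,f'$ and any hypothesis $h$,
$$\mathbb E[h(f+f')]\le2\Pr[f=f']<2(1-\epsilon).$$
Their sets of successful hypotheses are therefore disjoint. Summing over the $M$ targets gives $3M/4\le\kappa^G\le e^{5sG/2}$. ∎

*Proof (of Theorem 1):* Part 1 follows from Theorem 2(a) and Proposition 1. Part 2 follows from Theorems 2(b) and 3, since $\log L/\log(1/s)=O(1)$; bounded values of $n/\epsilon$ are covered by Proposition 1. In the converses, run evolution with accuracy $\epsilon/2$ and amplify as in Section III. Part 3 is Proposition 2. ∎

## VI. Applications

### A. Evolving Conjunctions and Halfspaces

Under a known distribution, large-margin halfspaces can be learned without adaptivity [19]. For completeness, we give a version that allows some points near the boundary. It uses the method of reconstructing a halfspace from its correlations with the coordinates (cf. [20]).

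**Proposition 3.** *Let $D$ be a fixed distribution on the unit ball. Suppose every $f\in C$ is $\mathrm{sign}(v\cdot x)$ for a unit vector $v$ with $\Pr[|v\cdot x|<\rho]\le\epsilon/4$, where $1/\rho$ is polynomial in $n,1/\epsilon$. Then $C$ is parallel CSQ learnable in one step.*

*Proof:* Let $\delta=\epsilon\rho/4$, and query each coordinate $x_i$ with tolerance $\delta/(8\sqrt n)$. Let $\psi(z)=z^2/2$ for $|z|\le1$, and $\psi(z)=|z|-1/2$ otherwise. Define
$$h_u(x)=\psi'(u\cdot x),\qquad\Phi(u)=\mathbb E[\psi(u\cdot x)-f(x)\,u\cdot x].$$
Then $\Phi(0)=0$ and $\Phi\ge-1/2$. The gradient $\nabla\Phi(u)=\mathbb E[(h_u-f)x]$ is $1$-Lipschitz.

The query answers and polynomially many fresh unlabeled points give, with high probability, a vector $d$ within $\delta/4$ of $-\nabla\Phi(u)$. Starting from $u=0$, replace $u$ by $u+d$ while $\|d\|\ge\delta$. Each update decreases $\Phi$ by at least $\delta^2/4$, so there are at most $2/\delta^2$ updates. At termination,
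$$\mathbb E\big[|f-h_u|\,|v\cdot x|\big]=-v\cdot\nabla\Phi(u)\le2\delta.$$
Thus $1-\mathrm{Perf}(h_u)=\mathbb E|f-h_u|\le\epsilon/2+2\delta/\rho=\epsilon$. ∎

A conjunction over $\{-1,1\}^n$ has margin at least $(n+1)^{-3/2}$ under the embedding $x\mapsto(x,1)/\sqrt{n+1}$. For a radially symmetric distribution, normalization to the sphere gives $\Pr[|v\cdot x|<\rho]=O(\rho\sqrt n)$. A fixed centered Gaussian reduces to this case by a linear map. Theorem 2(b) now gives the following.

**Corollary 1.** *The following are evolvable under random mating, with polynomial resources, in $O(\log(n/(\epsilon s)))$ generations:*

- *conjunctions, and halfspaces with inverse polynomial margin, under any fixed distribution;*
- *homogeneous halfspaces under radially symmetric distributions or any fixed centered Gaussian.*

There are $2^{\Omega(n)}$ unit vectors with pairwise angles greater than $\pi/4$. Their halfspaces pairwise disagree on more than a quarter of the sphere. Proposition 2 therefore gives the asexual lower bound $\Omega(n/s)$.

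### B. A Class That Needs Mate Choice

We iterate the masked parity construction of Kasiviswanathan et al. [21]. Let $T\le n$ be even, and let $D$ be uniform on $[T]\times[n]\times\{0,1\}^n$. The class $C_T$ consists of the functions
$$f(i,j,x)=(-1)^{S_i[j]+S_{i-1}\cdot x},$$
where $S_1,\dots,S_T\in\{0,1\}^n$ and $S_0=0$.

**Proposition 4.** *The class $C_T$ is parallel CSQ learnable in $T$ steps. An algorithm with $p,1/\tau\le2^{o(n)}$ needs at least $T/2$ steps to achieve performance $3/4$ with constant probability.*

*Proof:* Given $S_{i-1}$, query $(-1)^{S_{i-1}\cdot x}$ restricted to $(i,j)$. With tolerance $1/(2nT)$, this reveals $S_i[j]$. All $j$ can be handled in parallel.

For the lower bound, choose the $S_i$ uniformly. In step $t$, answer each query using only the contribution of points with $i\le t$. The queries of step $t$ are then independent of $S_t,\dots,S_T$.

For each $(i,j)$ with $i>t$, the omitted correlation is, up to sign, a Fourier coefficient of the restricted query at the independent uniform index $S_{i-1}$. By Parseval's identity, its expected absolute value is at most $2^{-n/2}$. All answers are therefore valid except with probability $pT2^{-n/2}/\tau=o(1)$.

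After $r<T/2$ steps, apply the same argument to the output, viewed as a query of step $r+1$. With probability $1-o(1)$, its performance is at most $(r+1)/T+o(1)\le1/2+o(1)$. ∎

Take $T=2\lceil\log_2n\rceil$, $\epsilon=1/8$ and $s=n^{-c}$. By Theorem 2(a), $C_T$ evolves with mate choice in $O(\log^2n)$ generations. By Theorem 3, random mating with a polynomial genome needs more than $n^c/8$ generations.

The same argument applies to every sufficiently large even $T\le\sqrt n$. Random mating within $n^c/8$ generations requires $L=n^{\Omega(T)}$. Thus the genome length in Theorem 2(b) is optimal up to the constant in the exponent.

## VII. Discussion and Future Work

The exponential advantage of sex found in [3] survives when the recombinator is replaced by Mendelian inheritance and time is counted in actual generations. Under polynomially weak selection, the mating system determines how much adaptive learning can happen quickly. Asexual reproduction allows none, random mating allows a constant number of parallel steps, and mate choice allows one step in every logarithmic interval.

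These are statements about the limits of the process. Our development maps perform substantial computation, the founders are carefully arranged, and the polynomials are large. Remark 1 shows that some arrangement of the founders is unavoidable under random mating. Mixing previously separated populations produces the kind of correlation between loci that we use. It would be interesting to know whether a simple threshold trait can benefit from it in the same way.

Theorem 3 uses the requirement that evolution succeed in all sufficiently large populations. It does not rule out a system that exploits genetic drift at one particular population size. It also assumes free recombination. Linkage preserves correlations for longer, and we do not know how much of the power of mate choice it can provide.
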